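# Networked Oligarchy: Retrained GCN Link Prediction Concentrates Links on Finitely Many Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Convolutional Networks (GCNs) give higher link scores to high-degree nodes. It has been an open question what this bias does to a network that grows by following the recommendations, especially when the model is retrained on the links it has created. We answer this question for networks in which newcomers choose links by a softmax of the scores. For GCNs of any depth, with either collinear features or nonnegative weights and positive features, retraining almost surely produces an oligarchy: finitely many nodes permanently hold a constant fraction of all links, and every other node has logarithmic degree. This happens even when all nodes have identical features. It survives within-group fairness regularization of any strength and every partial degree correction, and it disappears under full correction. For two-layer ReLU GCNs with general features, we show under a nondegeneracy condition that any training procedure gives a vanishing fraction of the nodes a constant fraction of the links. The proofs use no linearization or mean-field approximation.

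## 1. Introduction

Subramonian, Sagun and Sun (2024) showed that the link prediction (LP) score which a symmetric normalized GCN gives to two members of a social group is approximately proportional to the geometric mean of their degrees. This preferential attachment (PA) bias matters because it may compound over time. Their analysis concerns a single snapshot, and they pose the evolution of the network as an open problem.

The snapshot does not settle the matter. A deployed model is retrained, and retraining can counteract the bias. On an $n$-node star with identical features, for example, the optimal coefficient of the PA term is only $O(\log n/\sqrt n)$ (§A.6). One might therefore expect the feedback loop to settle at moderate inequality, such as a power law.

We show that it does not. Consider a community of interchangeable members that grows from a single link. While recommendations are close to uniform, degrees differ by chance, and training rewards the GCN for exploiting these differences. Once it does, some nodes run away from the rest. Retraining may then weaken the PA term, but this only removes the advantage of moderately connected nodes. Eventually a fixed set of early members receives all of the excess exposure.

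We prove the following.

1. **An all-or-nothing law.** Suppose that a softmax recommender has logits that grow like a power of the degree, with a bounded strength that may be tuned adversarially over time. If it stays away from uniform on average, the network becomes an oligarchy (Theorem 4.2).
2. **The closed loop.** A GCN retrained on the standard LP loss does stay away from uniform (Theorem 4.3). Links also concentrate for nonlinear GCNs with general features (Theorem 4.4).
3. **Consequences for fairness.** Neither the regularizer nor the post-processing proposed by Subramonian et al. prevents this outcome, and their metric can tend to zero while a subgroup keeps a permanent advantage. We find the exact amount of degree correction that is needed (§4.3, §4.4).

## 2. Related Work

**Degree Bias in Link Prediction.** We take the architecture, the loss, the fairness metric and both interventions from Subramonian et al. (2024). Aiyappa et al. (2024) observe that uniform negative sampling rewards predictors based on degree. Lemma 4.1 is a form of this observation that holds for GCNs on every graph. The compatibility of ReLU with positive scalings is used by Oono and Suzuki (2020).

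**Long-Term Effects of Recommendation.** Avin et al. (2015) and Stoica et al. (2018) prove glass ceiling effects for fixed attachment and random walk rules. Akpinar et al. (2022) show that fairness interventions can fail over time. Zhang et al. (2023) simulate softmax recommendation from latent embeddings and observe rising degree inequality. Perez et al. (2026) analyze a group-level mean-field model and study retrained GCNs experimentally. Our loop is an instance of performative prediction (Perdomo et al., 2020). We know of no earlier theorem on the degrees produced by a retrained graph neural network.

**Condensation in Growing Networks.** A fixed superlinear power of the degree produces a dominant node (Krapivsky et al., 2000; Oliveira and Spencer, 2005), and our runaway lemma builds on that intuition. The usual proof embeds the network in a branching process with independent clocks. This is unavailable here, because scores depend on whole neighborhoods and their strength is refitted to the whole graph. Fountoulakis and Iyer (2021) and Dey (2026) treat fixed rules that depend on neighbors' weights and on eigenvector centrality, respectively. Bhamidi et al. (2015) postulate a superstar that receives a constant share of the links. In our model, such nodes result from training.

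## 3. Preliminaries

**The GCN.** Consider a simple graph on $[n]$ with edge set $E$ and adjacency matrix $A$. Let $d_i=1+\deg(i)$, which counts a self-loop, and let $P_{ij}=(A+I)_{ij}/\sqrt{d_id_j}$. An $L$-layer GCN (Kipf and Welling, 2017) with weights $W$ computes
$$s_i^{(0)}=x_i,\qquad s_i^{(l)}=\sigma^{(l)}\Big(W^{(l)}\sum_jP_{ij}s_j^{(l-1)}\Big),\qquad f(i,j)=\langle s_i^{(L)},s_j^{(L)}\rangle .$$
Here $\sigma^{(l)}$ is ReLU for $l<L$ and the identity for $l=L$. We write $\phi(x)$ for the output at an isolated node with feature $x$. We set $g=P^L\mathbf 1$ and $\bar g=\frac1n\sum_i g_i$.

**Growth.** Fix an integer $m\ge1$, an inverse temperature $\beta>0$ and a correction exponent $\alpha\in[0,1]$. Let $G_2$ be a single edge. At step $n$, node $n+1$ arrives and is scored as an isolated node against $G_n$. Set
$$F_n(j)=\beta\, d_j^{-\alpha/2}f(n+1,j),\qquad p_n(j)=\frac{e^{F_n(j)}}{\sum_{i\le n}e^{F_n(i)}}. \tag{1}$$
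We make $m$ independent draws from $p_n$, and the newcomer links to each distinct node drawn. This gives $G_{n+1}$.

The plain GCN corresponds to $\alpha=0$, and $0<\alpha<1$ is the post-processing suggested by Subramonian et al. The softmax is the standard choice model for network growth (Overgoor et al., 2019). It also matches the loss below, under which $e^f$ estimates a likelihood ratio (Gutmann and Hyvärinen, 2010).

**Retraining.** Each node belongs to subgroup $T^{(1)}$ with probability $\omega\in(0,1)$ and to $T^{(2)}$ otherwise, independently of the other nodes and of the features. The within-group unfairness is
$$\Delta_n=\Big|\operatorname*{avg}_{i\in T^{(1)}\cap[n],\,j\in[n]}f(i,j)-\operatorname*{avg}_{i\in T^{(2)}\cap[n],\,j\in[n]}f(i,j)\Big|,$$
taken to be zero if a subgroup is empty. For $\lambda\ge0$, the regularized cross-entropy loss with uniform negative pairs is
$$\mathcal L_n(W)=\frac1{|E|}\sum_{ij\in E}\log(1+e^{-f(i,j)})+\frac1{n^2}\sum_{i,j}\log(1+e^{f(i,j)})+\lambda\Delta_n .$$
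The GCN is *retrained* if the weights used at step $n$ minimize $\mathcal L_n$ up to an error $\gamma_n\in[0,1]$, where $\gamma_n\to0$.

**Terminology.** The *children* of a node are its neighbors that arrived later, and its other neighbors are its *parents*. A node is *fresh* if it has no children. Let $c_j(n)$ and $\ell_j(n)$ count the children and the fresh children of $j$ in $G_n$. Then $d_j\le c_j+m+1$ and $\sum_jd_j\le(2m+1)n$.

The network is an **oligarchy with share $\rho>0$** if there is a finite set $\mathcal H$ of *hubs* such that

- $\liminf_n d_j(n)/n>0$ for each $j\in\mathcal H$, and $\liminf_n\frac1n\sum_{j\in\mathcal H}d_j(n)\ge\rho$;
- $\max_{j\notin\mathcal H}d_j(n)\le(5m+6)\log n$ for all large $n$.

## 4. Theoretical Analysis

All proofs are in §A. We begin with the vector $g$, which carries the PA bias.

**Lemma 4.1.** *In every graph, $d_i^{-L}\le g_i\le\sqrt{d_i}$ and $\|g\|_2^2\le n$. In $G_n$, also $g_j\ge(m+1)^{-L}\ell_j/\sqrt{d_j}$. In every graph with an edge,*
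$$\frac1{|E|}\sum_{ij\in E}g_ig_j\ge1,\qquad \bar g^2\le1-\frac1n\sum_i\frac1{d_i}\sum_{j\sim i}\big(d_i^{-1/2}-d_j^{-1/2}\big)^2. \tag{2}$$

Thus, as soon as two neighbors have different degrees, the score $g_ig_j$ is larger on average over edges than over random pairs. Training rewards the bias even if the links were formed uniformly at random.

### 4.1. Symmetric Normalized Filter

Our first theorem applies to any scoring rule. Let $\tau_n$ be the total variation distance between $p_n$ and the uniform distribution on $[n]$, and let $\tau_*=\liminf_n\frac1n\sum_{k<n}\tau_k$.

**Theorem 4.2.** *Fix $a,b\in(0,1]$ and $\Theta<\infty$. Let the logits $F_n(j)$ be arbitrary random variables, chosen before the draws of step $n$. Suppose that for each $n$ there is a possibly random $\theta_n\in[0,\Theta]$ with*
$$b\,\theta_n\,\ell_j\,d_j^{\,a-1}\le F_n(j)\le\theta_n\,d_j^{\,a}\qquad\text{for all }j\in[n]. \tag{3}$$
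*Then, almost surely on $\{\tau_*>0\}$, the network is an oligarchy with share $\tau_*$. Moreover, $\max_{j\notin\mathcal H}p_n(j)\le(1+o(1))/n$.*

The strength $\theta_n$ may depend on the entire history, oscillate, or tend to zero. However it is tuned, a recommender that remains nonuniform eventually favors only finitely many nodes.

We now close the loop. Fix $\xi_0\in(0,1]$, and let the features be i.i.d. and of one of two kinds.

- **(I)** $x_i=\xi_iv$, where $v\neq0$ is fixed and $\xi_i\in[\xi_0,1]$. Training is over all weights. This includes identical features.
- **(II)** $x_i\in[\xi_0,1]^q$, with any distribution. Training is over entrywise nonnegative weights.

**Theorem 4.3 (main theorem).** *Assume (I) or (II). Fix any depth and widths, and any $m\ge1$, $\beta>0$, $\lambda\ge0$ and $\alpha\in[0,1)$. There is a deterministic $\rho>0$ such that the network grown by the retrained GCN is almost surely an oligarchy with share $\rho$.*

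For comparison, linear PA produces a power law with maximum degree of order $\sqrt n$. The retrained GCN produces degrees of order $n$, degrees $O(\log n)$, and nothing in between.

### 4.2. General Features and Weights

Under (I) and (II), all scores are nonnegative and the GCN acts linearly on the features that occur. Links concentrate without either property.

**Theorem 4.4.** *Let $\alpha<1$, and let the features be i.i.d. with compact support $\mathcal X$. Assume one of the following:*

- *(a) $L=2$ and $\mathcal X$ is convex;*
- *(b) $L$ is arbitrary and the nonlinearities are omitted;*
- *(c) $L=2$ and $m=1$.*

*Let the weights at step $n$ be uniformly bounded, and chosen in any way before $x_{n+1}$ is seen. Write $\phi_n$ for the corresponding map $\phi$, and fix $\eta>0$. There is a deterministic $\rho>0$ for which the following hold almost surely.*

1. *Suppose that the convex hull of $\phi_n(\mathcal X)$ is always at distance at least $\eta$ from the origin. Then there are sets $V_n\subseteq[n]$ with $|V_n|=o(n)$ and $\sum_{j\in V_n}d_j(n)\ge(\rho-o(1))n$.*
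2. *In cases (a) and (b), suppose that always $\langle\phi_n(x),\phi_n(x')\rangle\ge\eta$ for all $x,x'\in\mathcal X$. Then the network is an oligarchy with share $\rho$.*

The first condition permits negative scores and strong homophily. It holds, for some $\eta$, for every fixed two-layer GCN whose output matrix is injective and whose hidden layer vanishes nowhere on $\mathcal X$. The reason is that nonnegative hidden vectors cannot cancel.

### 4.3. Within-Group Fairness

Theorem 4.3 holds for every $\lambda$, so penalizing $\Delta_n$ does not prevent oligarchy. The metric can also miss the resulting disparity between subgroups.

**Corollary 4.5.** *In Theorem 4.3, let $\lambda=0$ and suppose that training does not use the subgroup labels. Then $\Delta_n\to0$ almost surely. Yet, with positive probability, the mean degree in $T^{(1)}$ exceeds the mean degree in $T^{(2)}$ by at least $\rho$ for all large $n$.*

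The metric averages scores, and finitely many scores of order $\sqrt n$ barely move an average over $n$ nodes. Exposure depends on the exponentials of those scores.

### 4.4. Random Walk Normalized Filter and Full Correction

**Proposition 4.6.** *In the setting of Theorem 4.3, either take $\alpha=1$, or replace $P_{ij}$ by the random walk filter $(A+I)_{ij}/d_i$. Then almost surely $\max_jd_j(n)=O(\log n)$.*

The threshold is therefore sharp. The maximum degree is linear for every $\alpha<1$ and at most logarithmic at $\alpha=1$.

## 5. Conclusion

In the settings of Theorem 4.3, the PA bias of GCNs compounds into permanent concentration despite retraining, and only full degree correction within the family (1) removes it.

Our model has limits. Links are initiated by newcomers and chosen by a softmax. We do not determine the number of hubs or their exact share. For unrestricted weights and general features, the conditions of Theorem 4.4 are assumed rather than derived from training. These questions remain open.

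## Impact Statement

These results suggest that audits of link recommenders should measure the concentration of exposure as well as average scores. They are asymptotic statements about a model, and do not estimate how quickly concentration would appear on a real platform.

# Supplementary Text

## A. Proofs

The constants $c,C>0$ depend only on the fixed parameters and may change from line to line. We use two standard inequalities.

- **Azuma.** A martingale with $N$ increments bounded by $C$ deviates from its start by $u$ with probability at most $2e^{-u^2/(2NC^2)}$.
- **McDiarmid.** A function of independent variables, which the $i$-th variable can change by at most $b_i$, deviates from its mean by $u$ with probability at most $2e^{-2u^2/\sum b_i^2}$.

Almost sure statements follow from summable error probabilities by the Borel–Cantelli lemma.

### A.1. Proof of Lemma 4.1

The matrix $P$ is symmetric, has nonnegative entries and fixes the vector $\sqrt d\ge\mathbf 1$. Hence $\|P\|=1$, $g\le\sqrt d$ and $\|g\|_2^2\le n$. The walk that stays at $i$ gives $g_i\ge d_i^{-L}$. The walks that move from $j$ to a fresh child and stay there give $g_j\ge(m+1)^{-L}\ell_j/\sqrt{d_j}$.

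Let $X_l$ be the random walk on $A+I$. Then $g_i=\sqrt{d_i}\,\mathbb E_i[d_{X_L}^{-1/2}]$, and Jensen's inequality gives
$$\log g_i\ge\tfrac12\log d_i-\tfrac12\mathbb E_i\log d_{X_L}.$$
We average under the stationary distribution, as in Alon et al. (2002), and obtain $\sum_id_i\log g_i\ge0$. By the arithmetic–geometric mean inequality, $g^\top(A+I)g\ge\sum_id_i=2|E|+n$. Subtracting $\|g\|_2^2\le n$ proves the first part of (2).

Lagrange's identity on the closed neighborhood of $i$, keeping only the pairs that contain $i$, gives
$$(P\mathbf 1)_i^2\le\sum_{j}\frac{(A+I)_{ij}}{d_j}-\frac1{d_i}\sum_{j\sim i}\big(d_i^{-1/2}-d_j^{-1/2}\big)^2.$$
Sum over $i$ and use $n\bar g^2\le\|g\|_2^2\le\|P\mathbf 1\|_2^2$. ∎

### A.2. Concentration

In §A.2 and §A.3, let $\mathcal F_k$ be a filtration to which $G_k$ is adapted. Given $\mathcal F_k$ and a random probability vector $p_k$, the draws of step $k$ are i.i.d. with law $p_k$. Write $\bar p_k=\mathbb E[p_k\mid\mathcal F_k]$. We assume only that, for a constant $C_0\ge1$,
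$$p_k(j)\le C_0/k\quad\text{for every fresh node } j. \tag{4}$$
For $j>k$ we set $p_k(j)=c_j(k)=\ell_j(k)=0$.

Let $X_k\in[0,1]$ be $\mathcal F_{k+1}$-measurable. Put $S=\sum_{k=s}^{t-1}X_k$ and $\bar S=\sum_{k=s}^{t-1}\mathbb E[X_k\mid\mathcal F_k]$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$, so $e^{S-2\bar S}$ and $e^{\bar S/2-S}$ have mean at most $1$. Therefore
$$\mathbb P(S\ge2\bar S+u)\le e^{-u},\qquad\mathbb P(S\le\bar S/2-u)\le e^{-u}. \tag{5}$$

**Lemma A.1.** *Let $w_{s,t}=\prod_{k=s}^{t-1}(1-2mC_0/k)$. Almost surely, for all large $t$, all $j\le t$ and all $s\in[4mC_0,t]$,*
$$\tfrac12\sum_{k=s}^{t-1}\bar p_k(j)-5\log t\le c_j(t)-c_j(s)\le2m\sum_{k=s}^{t-1}\bar p_k(j)+5\log t, \tag{6}$$
$$\ell_j(t)\ge w_{s,t}\,\big(c_j(t)-c_j(s)\big)-5m\log t. \tag{7}$$
*Moreover, $G_t$ has at least $ct$ fresh nodes.*

*Proof.* We use (5) with $u=5\log t$, which allows a union bound over $j$, $s$ and $t$. Let $A_k$ indicate that $j$ is drawn at step $k$. Its conditional mean lies between $\bar p_k(j)$ and $m\bar p_k(j)$, which gives (6).

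Let $B_k\le m$ count the fresh children of $j$ drawn at step $k$. Then $\ell_j(k+1)=\ell_j(k)+A_k-B_k$, and $\mathbb E[B_k\mid\mathcal F_k]\le mC_0\ell_j(k)/k$ by (4). Telescoping gives
$$\ell_j(t)-w_{s,t}\ell_j(s)=\sum_{k=s}^{t-1}w_{k+1,t}\Big(A_k-B_k+\frac{2mC_0\ell_j(k)}k\Big).$$
Applying (5) to $X_k=w_{k+1,t}B_k/m$ proves (7).

The same calculation applies to the total number of fresh nodes, with $A_k=1$. Taking $s=\lceil t/2\rceil$ proves the last claim, since $w_{s,t}$ is bounded away from zero whenever $t/s$ is bounded. ∎

### A.3. The Runaway Lemma

Fix $a\in(0,1]$ and put $K_k=(\log k)^{a/4}$. Note that $e^{K_k}$ grows faster than every power of $\log k$.

Call $j$ *young* at time $k$ if $d_j-\ell_j\le m+1+d_j/K_k$. A node whose children are all fresh is young. Call step $k$ *steep* if
$$\bar p_k(j)\ge k^{-1}\exp\big(d_j^{\,a}/K_k-K_k\big)\quad\text{for every young }j. \tag{8}$$
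This event belongs to $\mathcal F_k$.

**Lemma A.2.** *Almost surely, for all large $n$, at most $ne^{-K_n/2}$ steps $k\le n$ are steep.*

*Proof.* We show that too many steep steps would create a young node for which the right side of (8) exceeds $1$.

Let $N$ be a large power of two, and set
$$K=K_{2N},\quad I=\lceil(5K^2)^{1/a}\rceil,\quad J=\lceil(\log N)^{3/a}\rceil,\quad R=J\lceil Ne^{-3K}\rceil .$$
Partition $[N,2N)$ into at most $\lceil e^K\rceil$ windows of length at most $\lceil Ne^{-K}\rceil$. We claim that, almost surely for all large $N$, each window contains at most $R$ steep steps.

*A comparison chain.* Let $\pi_i=e^{-K}/(2N)$ for $i<I$, and $\pi_i=e^{4K}/(2N)$ for $I\le i<J$. At a steep step in $[N,2N)$, a node $j$ with exactly $i$ children, all fresh, has $\bar p_k(j)\ge\pi_i$.

Consider the chain that moves from $i$ to $i+1$ with probability $\pi_i$, stays put otherwise, and is absorbed at $J$. Let $h(i,r)$ be the probability of reaching $J$ from $i$ within $R-r$ steps. It is nondecreasing in $i$.

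Allow $\lceil Ne^{-3K}\rceil$ steps for each level. A level below $I$ is then passed with probability at least $e^{-5K}$, and any other level with probability at least $1-\exp(-e^K/2)$. Since $KI=O((\log N)^{3/4})$,
$$h(0,0)\ge\tfrac12e^{-5KI}=N^{-o(1)}.$$

*A submartingale.* Fix a window starting at $s$, and let $r_k$ count the steep steps in $[s,k)$. Call a node *alive* at time $k$ if it was fresh at time $s$ and all its children are fresh at time $k$. Let $T$ be the first time at which $r_k=R$, or an alive node has $J$ children, or the window ends. For $s\le k\le T$ define
$$Y_k=(1-\zeta)^{-(k-s)}\sum_{j\text{ alive}}h(c_j(k),r_k),\qquad\zeta=\frac{mC_0J}N .$$
The prefactor is at most $2$ for large $N$.

Let $k<T$, and let $j$ be alive with $i$ children. Given $p_k$, no child of $j$ is drawn with probability at least $1-\zeta$, by (4). With probability at least $(1-\zeta)p_k(j)$, this happens and the first draw is $j$. Given $\mathcal F_k$, the expected contribution of $j$ to the next sum is therefore at least
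$$(1-\zeta)\Big[h(i,r_{k+1})+\bar p_k(j)\big(h(i+1,r_{k+1})-h(i,r_{k+1})\big)\Big]\ge(1-\zeta)h(i,r_k).$$
At a steep step, the last inequality follows from $\bar p_k(j)\ge\pi_i$ and the recursion for $h$. At any other step, it follows from monotonicity. Thus $Y$, stopped at $T$, is a submartingale.

The draws of one step affect only the drawn nodes and their at most $m^2$ parents. So the martingale part of $Y$ has bounded increments. If $G_s$ has at least $cN$ fresh nodes, then $Y_s\ge N^{1-o(1)}$, and Azuma's inequality gives
$$\mathbb P(Y_T=0\mid\mathcal F_s)\le\exp(-N^{1-o(1)}).$$
By Lemma A.1, almost surely $Y_T>0$ in every window for all large $N$.

*Counting steep steps.* We have $h(i,R)=0$ for $i<J$. So $Y_T>0$ implies that either the window has fewer than $R$ steep steps, or an alive node $j$ has $J$ children at time $T$. In the second case, (7) shows that at each remaining time $t\ge T$ of the window,
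$$d_j-\ell_j\le m+1+Ce^{-K}d_j+5m\log t\le m+1+d_j/K,$$
because $d_j\ge J$. So $j$ stays young. A further steep step would give $\bar p_t(j)\ge(2N)^{-1}\exp((\log N)^3/K-K)>1$, which is impossible. This proves the claim.

The block $[N,2N)$ therefore has at most $\lceil e^K\rceil R\le Ne^{-K}$ steep steps. Blocks with $N\le\sqrt n$ contain $O(\sqrt n)$ steps in total, and the others have $K\ge2^{-1/4}K_n$. Summing over the blocks completes the proof. ∎

### A.4. Proof of Theorem 4.2

Include the logits $F_k$ in $\mathcal F_k$, so that $\bar p_k=p_k$. Let $Z_k=\sum_je^{F_k(j)}$. By (3), $Z_k\ge k$ and (4) holds. Fix a rational $\varepsilon>0$. It suffices to prove the conclusion on $\{\tau_*>\varepsilon\}$.

**Step 1: low-degree nodes are rarely favored.** For large $k$, a young node satisfies
$$F_k(j)\ge b\theta_kd_j^{\,a}/2-\Theta(m+1).$$
If step $k$ is not steep, it follows that $\theta_k<2/(bK_k)$ or $\log(Z_k/k)>K_k-\Theta(m+1)$. In both cases the upper bound in (3) gives
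$$p_k(j)\le(1+o(1))/k\quad\text{whenever }d_j\le\sqrt{K_k}, \tag{9}$$
where the $o(1)$ is deterministic.

**Step 2: few nodes have high degree.** Let $n$ be a large power of two. Put $D=\sqrt{K_n}/2$, $H_n=\{j:d_j(n)>D\}$ and $s_0=\lceil ne^{-D/(8m)}\rceil$. For $k\ge s_0$ we have $D\le\sqrt{K_k}$. Every $j\in H_n$ satisfies one of the following:

- it arrived before $s_0$;
- it was drawn at a steep step;
- it was drawn at no fewer than $D-m-1$ non-steep steps $k\in[s_0,n)$ at which $d_j(k)\le D$.

By (9), the conditional means for the third count sum to at most $\sum_{k=s_0}^{n-1}2m/k\le2m+D/4$. By (5), each $j$ satisfies the third condition with probability at most $e^{-D/3}$. By Markov's inequality, at most $ne^{-D/6}$ nodes do so, except with probability $e^{-D/6}$. This is summable over powers of two. Together with Lemma A.2, we get almost surely, for all large such $n$,
$$|H_n|\le ne^{-cD}. \tag{10}$$

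**Step 3: some node is far ahead.** From now on we work on $\{\tau_*>\varepsilon\}$. Let $\Gamma_t=\max_j\ell_j(t)d_j(t)^{a-1}$ and $s=\lceil\varepsilon t/4\rceil$. We claim that, for large $t$ and any possibly random set $H$ of size $o(t/\log t)$,
$$\sum_{k=s}^{t-1}p_k(H)\ge\varepsilon t/2\quad\Longrightarrow\quad\Gamma_t\ge c\,(t/|H|)^a. \tag{11}$$
The bounds (6) and (7) hold for all nodes simultaneously, so we may sum them over $H$. This gives $\sum_{j\in H}\ell_j(t)\ge ct$. By Hölder's inequality, the same sum is at most $\Gamma_t|H|^a((2m+1)t)^{1-a}$. This proves (11).

Let $n$ be the power of two in $[t,2t)$. Since $\tau_k=\sum_j(p_k(j)-1/k)_+$, (9) gives $\tau_k\le p_k(H_n)+o(1)$ at the non-steep steps in $[s,t)$. Only $o(t)$ steps are steep, so (11) applies to $H=H_n\cap[t]$. By (10),
$$\Gamma_t\ge(\log t)^4\quad\text{for all large }t. \tag{12}$$

**Step 4: later arrivals are locked out.** By (3), $Z_k\ge e^{b\theta_k\Gamma_k}$. Let $u=d_j^{\,a}/(b\Gamma_k)$, so that $e^{F_k(j)}\le Z_k^u$. Since $Z_k\ge k$,
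$$p_k(j)\le k^{-1+d_j^{a}/(b\Gamma_k)}\quad\text{whenever }d_j^{\,a}\le b\Gamma_k. \tag{13}$$
This bound no longer involves $\theta_k$. With (12), it shows that at every large step, all nodes with $d_j\le(\log k)^2$ have $p_k(j)\le(1+o(1))/k\le2/k$.

Choose a random $k_0\ge4mC_0$ beyond which this bound and (6) hold, and such that $\log k_0\ge5m+6$. For every $j>k_0$, induction on $t\ge j$ using (6) gives
$$d_j(t)\le m+1+4m\log t+5\log t\le(5m+6)\log t\le(\log t)^2.$$
So these nodes keep logarithmic degree forever.

**Step 5: each early node has linear or logarithmic degree.** Step 4 gives $\tau_k\le p_k([k_0])+o(1)$. Applying (11) to $H=[k_0]$ yields $\Gamma_t\ge c(t/k_0)^a$. By (13), there is a random $\kappa>0$ such that, for large $k$, $d_j(k)\le\kappa k$ implies $p_k(j)\le k^{-1/2}$.

Let $\mathcal H=\{j:\liminf_t d_j(t)/t>0\}$, which is a subset of $[k_0]$. For $j\in[k_0]\setminus\mathcal H$, choose a large time $s'$ with $d_j(s')\le\kappa s'/2$. Induction using (6) gives
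$$d_j(t)\le\kappa s'/2+4m\sqrt t+5\log t\le\kappa t\quad\text{for all }t\ge s'.$$
Thus $d_j(t)=O(\sqrt t)$, and (13) improves to $p_k(j)\le(1+o(1))/k$. Another use of (6) gives $d_j(t)\le(5m+6)\log t$ for large $t$.

We have now shown that $\tau_k\le p_k(\mathcal H)+o(1)$. For each fixed $j$, Azuma's inequality applied to the first draws gives $d_j(t)\ge\sum_{k<t}p_k(j)-o(t)$. Summing over $\mathcal H$ shows that the share is at least $\tau_*$. ∎

### A.5. Comparison with Uniform Attachment

Couple each draw from $p_k$ with a uniform draw from $[k]$, so that they differ with conditional probability $\tau_k$. The uniform draws are independent of each other, of the features and of the labels. They define a graph $U_n$, grown from $U_2=G_2$. Let $M_n$ count the mismatched draws before step $n$. By Azuma's inequality, almost surely
$$M_n=m\sum_{k<n}\tau_k+o(n). \tag{14}$$
An *$i$-star* is a node with exactly $i$ children, all fresh.

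**Lemma A.3.** *Fix $i\ge0$. Almost surely, for large $n$, the graph $U_n$ has maximum degree at most $C\log n$, satisfies $\sum_jd_j^3\le Cn$, and contains at least $c(i)n$ $i$-stars, where $c(i)>0$.*

*Proof.* By independence,
$$\mathbb E\big(1+\tfrac1{2m}\big)^{c_j(n)}\le C\prod_{k=j}^{n-1}\big(1+\tfrac1{2k}\big)\le C\sqrt{n/j}.$$
So the expected number of nodes with at least $u$ children is at most $Cne^{-cu}$. This bounds the maximum degree. Changing one draw changes this number by at most $2$, so it is eventually within $n^{2/3}$ of its mean for all $u\le n$. Summing over $u\le C\log n$ bounds the third moment.

Take $j\in[n/4,n/2]$ and prescribe $i$ steps in $[n/2,n)$. Require that the first draw at each of these steps is $j$, and that all other draws avoid $j$ and its children. This has probability at least $n^{-i}(1-4(i+1)/n)^{mn}$. These events are disjoint for different sets of steps, so the expected number of $i$-stars is of order $n$. Changing one draw changes that number by at most $2m+2$, and McDiarmid's inequality applies. ∎

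Suppose now that $M_n\le\varepsilon n$. We write $o_\varepsilon(1)$ for a quantity that, for large $n$, is bounded by a deterministic function of $\varepsilon$ tending to zero with $\varepsilon$.

At most $3\varepsilon n$ nodes have different neighbors in $G_n$ and $U_n$. Call a node *bad* if it is within distance $L$ of one of them in $U_n$. By Cauchy–Schwarz and Lemma A.3, every set $S$ has total degree at most $C\sqrt{|S|n}$ in $U_n$. Iterating this bound, and noting that $G_n$ has at most $M_n$ edges outside $U_n$, we get
$$\#\{\text{bad nodes}\}+\#\{\text{edges of }G_n\text{ or }U_n\text{ at bad nodes}\}=o_\varepsilon(1)\,n. \tag{15}$$
A node that is not bad has the same degree, the same $i$-star status and the same row of $P^L$ in both graphs.

**Lemma A.4.** *Assume (3). Suppose there are constants $\varepsilon_0,\theta_0>0$ such that, almost surely for large $n$, $M_n\le\varepsilon_0n$ implies $\theta_n\ge\theta_0$. Then $\tau_*\ge\rho$ almost surely, for a deterministic $\rho>0$.*

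*Proof.* Choose $i$ with $b\,i\,(i+m+1)^{a-1}\ge(m+1)^a+1$. By Lemma A.3 and (15), we can fix $\varepsilon\le\varepsilon_0$ such that, for large $n$ with $M_n\le\varepsilon n$, the graph $G_n$ has at least $cn$ $i$-stars and $cn$ fresh nodes.

By (3), the logit of each $i$-star then exceeds that of each fresh node by at least $\theta_0$. Hence either all $i$-stars have $p_n\ge e^{\theta_0/2}/n$, or all fresh nodes have $p_n\le e^{-\theta_0/2}/n$. In both cases $\tau_n\ge c'$ for a constant $c'>0$.

For large $n$, therefore, either $\tau_k\ge c'$ throughout $[n/2,n)$, or $M_n\ge\varepsilon n/2$. By (14), $\tau_*\ge\min\{c'/2,\varepsilon/(2m)\}$. ∎

### A.6. Proof of Theorem 4.3

**The scores satisfy (3).** In case (I), positive homogeneity of ReLU gives $s_i^{(L)}=(P^L\xi)_i\,\phi(v)$. Set $\theta(W)=\|\phi(v)\|^2$.

In case (II), every ReLU acts as the identity, so $\xi_0g_i\phi(\mathbf 1)\le s_i^{(L)}\le g_i\phi(\mathbf 1)$ entrywise. Set $\theta(W)=\|\phi(\mathbf 1)\|^2$, and let $\xi_i$ be the first coordinate of $x_i$.

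In both cases, on every graph,
$$\xi_0^2\,\theta(W)\,g_ig_j\le f(i,j)\le\theta(W)\,g_ig_j. \tag{16}$$
Put $y=P^L\xi\le g$. For each $t\ge0$, using one unit per layer gives admissible weights $W^t$ with $f(i,j)=t\,y_iy_j$.

Let $W_n$ be the trained weights. Since $\mathcal L_n(0)=2\log2$ and $\log(1+e^f)\ge f$,
$$\xi_0^2\,\theta(W_n)\,\bar g^2\le\mathcal L_n(W_n)\le3.$$
At least half of the nodes have $d_i\le4m+2$, so $\bar g\ge\frac12(4m+2)^{-L}$. Thus $\theta(W_n)$ is bounded. The newcomer has $g=1$, so (16) and Lemma 4.1 give (3) with
$$\theta_n=\beta\,\theta(W_n),\qquad a=(1-\alpha)/2,\qquad b=\xi_0^2(m+1)^{-L}.$$
By Theorem 4.2, it remains to verify the hypothesis of Lemma A.4.

**A nonzero model has smaller loss on $U_n$.** In this paragraph all quantities refer to $U_n$. Let $\mu=\mathbb E\xi_1$ and $Q=P^LAP^L$. The entries of $Q$ are nonnegative, so (2) gives
$$\mathbb E[y^\top Ay\mid U_n]=\mu^2g^\top Ag+\operatorname{Var}(\xi_1)\operatorname{tr}Q\ge2\mu^2|E|.$$
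Changing $\xi_i$ changes $y^\top Ay=\xi^\top Q\xi$ by at most $2(Q\mathbf 1)_i$, and $\|Q\mathbf 1\|_2^2\le\|A\|^2n\le Cn\log^2n$. By McDiarmid's inequality, the average of $y_iy_j$ over edges is almost surely at least $\mu^2-o(1)$.

We have $\sum_iy_i=g^\top\xi$ and $\|y\|_2^2\le\|g\|_2^2\le n$. Applying McDiarmid's inequality to the features and then to the labels, the averages of $y$ over $[n]$ and over each subgroup all equal $\mu\bar g+o(1)$. In particular, $\Delta_n=o(1)$ at $W^t$.

Each $(4m+4)$-star contributes at least a positive constant to the last sum in (2). So $\bar g^2\le1-c$ by Lemma A.3. Also $\sum_{ij\in E}y_i^2y_j^2\le\sum_id_i^3\le Cn$. Using $\log(1+e^u)\le\log2+u/2+u^2/8$, the objective at $W^t$ is at most
$$2\log2-c\mu^2t/2+Ct^2+o(1).$$
Fix a small $t>0$. For large $n$, this is at most $2\log2-3c_1$ for a constant $c_1>0$.

**The same holds on $G_n$.** Suppose that $M_n\le\varepsilon n$. The vectors $y$ of the two graphs agree outside the bad nodes, and each has squared norm at most $n$. By (15) and Cauchy–Schwarz, their $\ell^1$ distance is $o_\varepsilon(1)n$. So the negative-pair term and the regularizer at $W^t$ change by $o_\varepsilon(1)$. The edge term also changes by $o_\varepsilon(1)$, by (15), because its summands lie in $[0,\log2]$ and both graphs have at least $n-1$ edges. For small $\varepsilon$ and large $n$, it follows that
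$$\mathcal L_n(W_n)\le\mathcal L_n(W^t)+\gamma_n\le2\log2-c_1.$$

**The trained strength is bounded below.** The negative-pair term is at least $\log2$, and $\log(1+e^{-f})\ge\log2-\min\{f,1\}$. So the trained scores satisfy
$$\frac1{|E|}\sum_{ij\in E}\min\{f(i,j),1\}\ge c_1.$$
By Lemma A.3 and (15), we can choose a constant $D_0$ and decrease $\varepsilon$ so that at most a fraction $c_1/2$ of the edges of $G_n$ have an endpoint with $d>D_0$. On the other edges, $f(i,j)\le\theta(W_n)D_0$ by (16). Hence $\theta(W_n)\ge c_1/(2D_0)$. Lemma A.4 and Theorem 4.2 complete the proof. ∎

*The star in §1.* Take $\xi_i=1$ and $\lambda=0$, so that $f(i,j)=\theta g_ig_j$. On a star, Lemma 4.1 gives $g_ig_j\ge c\sqrt n$ on every edge. The loss at $\theta=C\log n/\sqrt n$ is therefore $\log2+O(\log n/\sqrt n)$. The loss at any $\theta$ is at least $\log2+c\theta$, so the minimizer is $O(\log n/\sqrt n)$.

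### A.7. Proof of Theorem 4.4

Let $a=(1-\alpha)/2$. We drop the time index on $\phi$, and write $\mathcal C$ for the convex hull of $\phi(\mathcal X)$. The maps $\phi$ are positively homogeneous and uniformly Lipschitz.

Induction over the layers gives $\|s_j^{(L)}\|\le Cg_j$, so $|F_k(j)|\le Cd_j^{\,a}$. Let $z_k(x)=\frac1k\sum_je^{F_k(j)}$ when the newcomer has feature $x$. At least half of the nodes have bounded degree, so $z_k(x)\ge c$ and (4) holds.

**The embeddings.** For $L=2$,
$$s_j^{(2)}=\sum_iP_{ji}\,\phi\Big(\sum_{i'}P_{ii'}x_{i'}\Big).$$
In case (a), the inner sum is $(P\mathbf 1)_i$ times a point of $\mathcal X$. Hence
$$s_j^{(L)}=g_ju_j\quad\text{for some }u_j\in\mathcal C. \tag{17}$$
In case (b), (17) follows from linearity.

In case (c), the inner sum for a fresh child $i$ of $j$ equals $x_i/2+x_j/\sqrt{2d_j}$. Each of the other $d_j-\ell_j$ nonzero terms of the outer sum has norm $O(d_j^{-1/2})$. So, for some $u_j\in\mathcal C$,
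$$s_j^{(2)}=\frac{\ell_j}{\sqrt{8d_j}}\,u_j+O\Big(1+\frac{d_j-\ell_j}{\sqrt{d_j}}\Big). \tag{18}$$

**Part 1.** Let $\mathcal F_k$ contain the history and the weights for step $k$, but not $x_{k+1}$. Since $u_j\in\mathcal C$, some $x\in\mathcal X$ satisfies $\langle\phi(x),u_j\rangle\ge\|u_j\|^2\ge\eta^2$. The inner product is at least $\eta^2/2$ on a ball of fixed radius around that point. Because $\mathcal X$ is the compact support of the features, all such balls have probability at least some $\nu>0$.

For large $k$, young $j$ and $x_{k+1}$ in this ball, (17), (18) and Lemma 4.1 give $F_k(j)\ge cd_j^{\,a}-C$.

Let $\mathcal B_k=\{x:z_k(x)>e^{K_k/2}\}$. If $\mathcal B_k$ has probability at most $\nu/2$, then every young $j$ satisfies
$$\bar p_k(j)\ge\frac{\nu}{2k}\exp\big(cd_j^{\,a}-C-K_k/2\big).$$
For large $k$ the step is then steep. By Lemma A.2, $\mathcal B_k$ has probability greater than $\nu/2$ at all but $o(n)$ steps $k\le n$.

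When $x_{k+1}\in\mathcal B_k$, the nodes with $d_j\le\sqrt{K_k}$ have total probability at most $\exp(C\sqrt{K_k}-K_k/2)=o(1)$. By Azuma's inequality, at least $(\nu/2-o(1))n$ of the first draws in $[\sqrt n,n)$ therefore land in
$$V_n=\{j:d_j(n)>\sqrt{K_n}/2\}.$$
The degree sum gives $|V_n|=O(n/\sqrt{K_n})=o(n)$.

**Part 2.** By (17), $\eta g_j\le f(n+1,j)\le Cg_j$. By Lemma 4.1, (3) holds with a constant $\theta_n>0$. Now apply Lemma A.4 and Theorem 4.2. ∎

### A.8. Proofs of Corollary 4.5 and Proposition 4.6

For the corollary, condition on the entire sequence of graphs, features and weights. The labels remain i.i.d. Put $\bar f_i=\frac1n\sum_jf(i,j)$. By (16) and Lemma 4.1, $\sum_i\bar f_i^2\le Cn$. McDiarmid's inequality shows that the average of $\bar f_i$ over either subgroup is within $o(1)$ of its average over $[n]$. Hence $\Delta_n\to0$.

The same argument applies to the numbers $d_i\mathbf 1\{i\notin\mathcal H\}$, whose squares sum to $O(n\log^2n)$. So the non-hubs contribute $o(1)$ to the difference in mean degree. With probability $\mathbb E\,\omega^{|\mathcal H|}>0$, all hubs belong to $T^{(1)}$. The difference then has lower limit at least $\rho/\omega>\rho$. ∎

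For the proposition, first let $\alpha=1$. Then (16), the bound on $\theta(W_n)$ and $g_j\le\sqrt{d_j}$ give $0\le F_n(j)\le C$. For the random walk filter, (16) holds with $g=\mathbf 1$. Comparison with the zero weights again bounds $\theta(W_n)$, so $0\le F_n(j)\le C$ here too. In both cases $p_n(j)\le e^C/n$ for all $j$, and (6) gives the claim. ∎
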